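# Both Ends of a Link: Sharp Round Complexity of Learning Coalition Structures with Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Coalition Structure Learning (CSL) with multiple-bit observations. A platform presents games to $n$ agents, sees which agents deviate from a specified strategy profile, and must recover their hidden partition into coalitions. For graphical games of degree at most $d$, Xu, Feng and Fang proved a lower bound of $\max\{\log_2 n,n/d\}-O(\log\log n)$ rounds and, for even $d$, an upper bound of $2n/d+2\log_2 d+1$. We show that the optimal worst-case number of rounds is
$$\max\left\{\log_2 n,\ \frac nd+\frac12\log_2 d\right\},$$
up to an additive constant when $d\le n/(2\log_2 n)$ and up to an additive $O((\log\log n)^2)$ for every $d<n$. The new lower bound needs only coalitions of size at most two. The algorithms handle all coalition structures and use three actions per agent. Randomization with constant success probability does not change the leading term. We count rounds only, not computation.

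## 1 Introduction

Agents on a trading or ridesharing platform may secretly pool their payoffs. A platform that controls the incentives can expose such groups, because a coalition member will accept a small loss that brings a teammate a larger gain. The CSL problem [1] asks how many designed games are needed to expose all of them.

Xu, Feng and Fang [2] introduced the multiple-bit version, in which the platform sees every agent's decision to deviate. With unrestricted games, they showed that about $\log_2 n$ rounds are necessary and sufficient. They also considered graphical games [3], where each agent interacts with at most $d$ others in a round. There they determined the complexity up to a constant factor.

Graphical games impose two costs. The platform must *scan* all pairs of agents, which takes about $n/d$ rounds. Once an agent deviates, the platform must also *search* for the neighbor responsible, and binary search takes about $\log_2 d$ rounds. The algorithm of [2] pays twice the sum of these costs, while its lower bounds charge roughly their maximum. This paper determines how far the two costs can overlap.

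### 1.1 Our Results

All logarithms are to base 2. For $1\le d\le n-1$, let $T(n,d)$ be the least worst-case number of rounds of a deterministic algorithm for Multiple-bit CSL with degree-$d$ graphical games. Put
$$\Phi(n,d)=\max\{\log n,\ n/d+\tfrac12\log d\}.$$

**Theorem 1.1.** *Uniformly in $d$, we have $|T(n,d)-\Phi(n,d)|=O((\log\log n)^2)$. If $d\le n/(2\log n)$, then $|T(n,d)-n/d-\frac12\log d|=O(1)$.*

This follows from Theorems 2.1, 4.1 and 5.1, together with the bound $T(n,d)\ge\log n-O(\log\log n)$ of [2, Theorem 2.1].

| Degree | Lower bound | Upper bound | Source |
|---|---|---|---|
| even $d$ | $\max\{\log n,n/d\}-O(\log\log n)$ | $2n/d+2\log d+1$ | [2] |
| $d\le n/(2\log n)$ | $\Phi-6$ | $\Phi+O(1)$ | Sections 2.1, 4 |
| $d>n/(2\log n)$ | $\Phi-O(\log\log n)$ | $\Phi+O((\log\log n)^2)$ | Sections 2.1, 5 |

*Table 1: Previous and new bounds.*

**Lower bounds.** Every deterministic algorithm needs $n/d+\frac12\log d-6$ rounds. Thus half of a binary search must be paid on top of the scan. Randomized algorithms with a fixed round budget and constant success probability need $(1-o(1))\Phi$ rounds.

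**Low degree.** If both ends of an unknown link report independent information about it, a hidden matching on $v$ agents can be learned in $\frac12\log v+O(1)$ rounds. For $d\le n/(2\log n)$, we arrange that only matchings remain when the scan ends.

**High degree.** For larger $d$, we let an agent scan and help a teammate's search with the same bit. The two signals are separated afterwards by a checksum.

**Consequences.** The upper bound of [2] lies between $2\Phi$ and $3\Phi+1$. It can therefore be improved by an asymptotic factor between 2 and 3, depending on $d$, and by no more. There is also a threshold. If $d\sim\gamma n/\log n$ for a constant $\gamma>0$, then
$$T(n,d)\sim\max\{1,\ 1/2+1/\gamma\}\log n.$$
At this scale, graphical games are asymptotically as powerful as unrestricted games exactly when $\gamma\ge2$.

### 1.2 Related Work

The closest work is [2], and we know of no later improvement of its bounds for graphical games. We use three of its ideas: the directed prisoner's dilemma, the indistinguishability of a nonadjacent pair from two singletons, and the search for predecessors within blocks. The earlier paper [1] observes one bit per game, and its complexity is $\Theta(n\log n)$.

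Partitions have also been learned through parallel pairwise comparisons [4, 5, 6]. Those models reveal the result of every comparison, whereas here an agent returns one bit for all its neighbors. Merging groups in pairs through their representatives, as in Section 5, appears in the work of Devanny, Goodrich and Jetviroj [4]. Alon et al. [7] learn hidden matchings with a different query, which asks whether a set contains an edge.

Our random edge labels are a form of the random binning used in Slepian–Wolf coding [8]. Our checksum is the syndrome of a Hamming code [9].

## 2 Notations and Preliminaries

The agents $N=\{1,\dots,n\}$ are partitioned into coalitions by an unknown structure $\mathcal S^*$. Distinct agents of one coalition are *teammates*. A *degree-$d$ graphical game* is a finite game together with a graph on $N$ of maximum degree at most $d$. Each agent's utility depends only on its own action and those of its neighbors. In each round, the algorithm chooses such a game, including its graph, and a pure profile $\Sigma=(\sigma_i)$. The edges of the graph are *probed* in that round.

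**Observation oracle.** We use the oracle of [2]. Each coalition $S$ maximizes the sum of its members' utilities, with all outsiders playing according to $\Sigma$. If $\Sigma_S$ is a maximizer, the coalition keeps it. Otherwise it picks an arbitrary maximizer. The algorithm sees $O_i=1$ if the action chosen for $i$ differs from $\sigma_i$, and $O_i=0$ otherwise. It must work for every way of breaking ties.

### 2.1 Lower Bounds on the Number of Rounds

We identify a matching with the structure whose coalitions are its pairs and the remaining singletons. Both lower bounds use the tie-breaking rule of the next lemma, which is essentially [2, Lemma B.1].

**Lemma 2.1.** *Ties can be broken so that a coalition's bits depend only on the query and that coalition, and so that a coalition of two nonadjacent agents gives the same bits as two singletons.*

*Proof.* For each query and agent $i$, fix an individual best response $\rho_i$, taking $\rho_i=\sigma_i$ whenever possible. Let $i,j$ be nonadjacent. With the other actions fixed, their total utility is a function of $i$'s action plus a function of $j$'s action. Hence $(\rho_i,\rho_j)$ is a maximizer, and it equals $(\sigma_i,\sigma_j)$ whenever the latter is one. For all other coalitions, fix any permitted response. ∎

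**Theorem 2.1.** *For $1\le d\le n-1$, we have $T(n,d)\ge n/d+\frac12\log d-6$. This holds even if every coalition is promised to have at most two members.*

*Proof.* Take a correct algorithm that uses at most $T$ rounds, and run it on the all-singleton structure. By Lemma 2.1, it must probe every pair. Let $E_t$ be the set of pairs first probed in round $t$, and let
$$t_0=\lfloor (n-1)/d\rfloor-1\ge\max\{0,\ n/d-2\}.$$
The first $t_0$ rounds probe at most $t_0nd/2\le\binom n2-nd/2$ pairs. So for some $j\ge1$, the graph $E=E_{t_0+j}$ has at least $2^{-j}nd/2$ edges. Its maximum degree is at most $d$.

We next find many matchings of $E$ with a common vertex set. Let $m=\lceil |E|/(4d)\rceil$. Any $m-1$ edges meet at most $2d(m-1)<|E|/2$ edges. Choosing edges one at a time therefore gives at least $(|E|/2)^m/m!\ge(|E|/(2m))^m$ matchings of size $m$. There are at most $(en/(2m))^{2m}$ possible vertex sets. Thus some set $U$ of $2m$ agents is the vertex set of at least
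$$\left(\frac{2m|E|}{e^2n^2}\right)^m\ge\left(\frac{|E|^2}{2e^2dn^2}\right)^m\ge\left(\frac{4^{-j}d}{8e^2}\right)^m\ge(4^{-j-3}d)^m$$
of these matchings.

By Lemma 2.1, they all give the same observations in the first $t_0+j-1$ rounds. In each later round, the query determines the bits of the agents outside $U$, since those agents are singletons. So at most $4^m$ observations are possible per round. Distinguishing the matchings requires
$$T-(t_0+j-1)\ge\tfrac12\log d-j-3.$$
Hence $T\ge t_0+\frac12\log d-4\ge n/d+\frac12\log d-6$. ∎

The hard instances above depend on the algorithm. At a lower-order loss, a random matching is hard for every algorithm.

**Theorem 2.2.** *Let $0<\varepsilon\le1/2$, $m=\lfloor\varepsilon n/16\rfloor$ and $t=\lfloor(1-\varepsilon)n/d\rfloor$. Let $s\ge0$ be an integer with $2^s\le\varepsilon\sqrt m/8$. Under the rule of Lemma 2.1, a randomized algorithm using at most $t+s$ degree-$d$ graphical games identifies a uniformly random matching of size $m$ with probability at most $e^{-\varepsilon m/4}$.*

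*Proof.* Fix the algorithm's random choices. List the distinct pairs probed in the first $t$ rounds, in order of first round and then lexicographically. The list has length at most $P=\lfloor(1-\varepsilon)n^2/2\rfloor$.

Suppose $k$ hidden pairs are missing from the list. Record the positions of the other $m-k$ hidden pairs in the list, the set $W$ of the $2k$ agents in missing pairs, and the bits of $W$ in the last $s$ rounds.

This record determines the execution. In each of the first $t$ rounds, the past determines the query, and the recorded positions tell which of its edges are hidden pairs. Lemma 2.1 then gives the observation. In later rounds, the bits of $W$ are recorded and every other agent's coalition is known. So the algorithm is correct on at most
$$\sum_{k=0}^m\binom P{m-k}\binom n{2k}4^{ks}$$
matchings.

There are at least $((n-2m)^2/2)^m/m!$ matchings of size $m$. Using $m!/(m-k)!\le m^k$ and $1-\varepsilon\ge1/2$, the success probability is at most
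$$\left(1-\frac{2m}n\right)^{-2m}(1-\varepsilon)^m\sum_{k\ge0}\frac{(4m\cdot4^s)^k}{(2k)!}\le\exp\left(\frac{8m^2}n-\varepsilon m+2^{s+1}\sqrt m\right).$$
The exponent is at most $\varepsilon m/2-\varepsilon m+\varepsilon m/4$. ∎

**Corollary 2.2.** *Suppose a randomized algorithm uses at most $T$ degree-$d$ graphical games and succeeds on every structure with probability at least a fixed positive constant. Then $T\ge(1-o(1))\Phi(n,d)$.*

*Proof.* Theorem 2.2 with $\varepsilon=1/\log n$ gives $T\ge(1-o(1))(n/d+\frac12\log n)$. Also, once its random choices are fixed, the algorithm is correct on at most $2^{nT}$ of the $2^{n\log n-O(n\log\log n)}$ partitions. As in [2], this gives $T\ge(1-o(1))\log n$. ∎

## 3 Multiple-bit CSL with a Hidden Matching

This section develops the search procedures used by both algorithms. We begin with a signed version of the directed prisoner's dilemma of [2].

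**Definition 3.1.** For each agent $j$, let $A_j,B_j\subseteq N\setminus\{j\}$ be disjoint. In the **balance game**, each agent $j$ chooses $a_j\in\{-1,0,1\}$, the specified profile is all zeros, and
$$u_i=-|a_i|+2\sum_{j:\,i\in A_j}a_j-2\sum_{j:\,i\in B_j}a_j.$$
This game is graphical on the graph that joins each $j$ to $A_j\cup B_j$.

**Lemma 3.1.** *If $j$ belongs to coalition $S$, then $O_j=1$ if and only if $|S\cap A_j|\ne|S\cap B_j|$.*

*Proof.* Let $\delta_j=|S\cap A_j|-|S\cap B_j|$. When outsiders play zero, the utility of $S$ is $\sum_{j\in S}(2a_j\delta_j-|a_j|)$. Its unique maximizer is $a_j=\operatorname{sign}(\delta_j)$. ∎

Agent $j$ **tests** a set $A$ if $A_j=A$ and $B_j=\varnothing$. Its bit then tells whether it has a teammate in $A$. Suppose $j$ has exactly one teammate $y$ in a known set $C$, and let $f:C\to\{0,1\}^\beta$. Then $j$ can **send** $f(y)$ in $\beta$ rounds, by testing $\{z\in C:f(z)_t=1\}$ in round $t$. Different agents can do this simultaneously, provided the union of their edges has degree at most $d$.

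**Definition 3.2.** A **candidate graph** is a known bipartite graph $H$ on some of the agents, in which every vertex has exactly one teammate among its neighbors. That teammate is its **partner**. We write $|H[U]|$ for the number of edges inside a vertex set $U$.

**Lemma 3.2.** *If a candidate graph satisfies $|H[U]|\le D|U|$ for all $U$, then all partners can be found in $\lceil\log(2D+1)\rceil$ rounds using only edges of $H$.*

*Proof.* Repeatedly remove a vertex of minimum degree. This orders the vertices so that each has at most $2D$ later neighbors. Each vertex sends the number of its partner among its later neighbors, or 0 if its partner is earlier. Every pair is revealed by its earlier end. ∎

**Definition 3.3.** A **$(\beta,\beta')$-filter** gives each edge of a candidate graph a left label in $\{0,1\}^\beta$ and a right label in $\{0,1\}^{\beta'}$. Each left vertex sends the left label of the edge to its partner, and each right vertex sends the right label. An edge **survives** if its labels agree with the strings sent by both of its ends.

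The surviving edges again form a candidate graph. Suppose the labels are independent and uniform, and fix a set $U$ and one string for each vertex of $U$. Then the number $Z$ of surviving edges inside $U$ is binomial with mean $2^{-\beta-\beta'}|H[U]|$. We use two standard bounds. If $\mathbb EZ\le\mu$, then for $0<\theta\le1$, $z>0$ and integers $k\ge1$,
$$\Pr[Z\ge(1+\theta)\mu+z/\theta]\le e^{-z},\tag{1}$$
$$\Pr[Z\ge k]\le(e\mu/k)^k.\tag{2}$$
The first follows from $\mathbb Ee^{\theta Z}\le e^{\mu(\theta+\theta^2)}$, and the second from a union bound over sets of $k$ edges.

**Lemma 3.3.** *Let $L=\lceil\log n\rceil$ and let $0\le\beta\le L$ be an integer. Every candidate graph has a $(\beta,L-\beta)$-filter such that, whatever strings are sent, every set $U$ contains at most $(2L+2)|U|$ surviving edges.*

*Proof.* Choose random labels. There are at most $2^{2Ls}$ choices of a set of size $s$ together with its strings. For each choice, $\mathbb EZ\le2^{-L}s^2/4\le s/4$. By (2), $\Pr[Z\ge(2L+2)s]\le2^{-(2L+2)s}$. The total failure probability is at most $\sum_{s\ge1}4^{-s}<1$. ∎

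Finishing after this filter costs $O(\log\log n)$ rounds by Lemma 3.2. A sequence of filters of geometrically decreasing length reduces the overhead to a constant.

**Lemma 3.4.** *In a candidate graph with $v\ge2$ vertices, all partners can be found in $\frac12\log v+O(1)$ rounds using only its edges.*

*Proof.* Let $R_0=\lceil\frac12\log v\rceil$. For a nonempty vertex set $U$, write $s=|U|$ and $\ell=\log(4^{R_0}/s)\in[0,2R_0]$. Call the current graph $H$ *$(R,K)$-thin* if every such $U$ satisfies
$$|H[U]|\le\begin{cases}(K4^R2^{-\ell}+R^3)\,s&\text{if }\ell<4R,\\ 12s&\text{if }\ell\ge4R.\end{cases}$$
The initial graph is $(R_0,1)$-thin, because $s^2=4^{R_0}2^{-\ell}s$.

Suppose $H$ is $(R,K)$-thin with $R\ge64$ and $K\le2$. Put $\beta=\lfloor R/2\rfloor$ and $R'=R-\beta$. We claim that some $(\beta,\beta)$-filter leaves an $(R',(1+1/R)K)$-thin graph, whatever strings are sent.

Choose random labels. Sets with $\ell\ge4R$ already satisfy the new requirement. For a size $s$ with $\ell<4R$, the number of choices of $U$ and its strings is at most $(e2^\ell)^s2^{\beta s}\le2^{5Rs}$. Fix one choice, and note that $4^{-\beta}\le2^{1-R}$.

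*Case 1: $\ell<4R'$.* Apply (1) with $\mu=(K4^{R'}2^{-\ell}+R^32^{1-R})s$, $\theta=1/R$ and $z=6Rs$. Except with probability $e^{-6Rs}$,
$$Z\le\big((1+1/R)K4^{R'}2^{-\ell}+R^32^{2-R}+6R^2\big)s.$$
This suffices, since $R^32^{2-R}+6R^2\le7R^2\le R^3/8\le R'^3$.

*Case 2: $4R'\le\ell<4R$.* Here $\ell\ge2R$, so $\mathbb EZ\le(2+R^3)2^{1-R}s\le2^{-R/2}s$. By (2), $\Pr[Z\ge12s]\le2^{-6Rs}$.

The total failure probability is at most $\sum_{s\ge1}2^{-Rs}<1$, which proves the claim.

Apply the claim repeatedly while $R\ge64$. Each application divides $R$ by at least $3/2$, so the values of $1/R$ used sum to at most $3/64$. Thus $K\le e^{3/64}<2$ throughout. Both sides send simultaneously, so a filter takes $R-R'$ rounds, and all filters together take at most $R_0$. At the end $R<64$, so $|H[U]|\le D|U|$ for all $U$ and an absolute constant $D$. Lemma 3.2 finishes in $O(1)$ rounds. ∎

The labels in Lemmas 3.3 and 3.4 can be found by exhaustive search, so the algorithms below are deterministic.

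## 4 Multiple-bit CSL with Low-degree Graphical Games

Assume $d\le n/(2\log n)$, and let $q=\lceil n/(2d)\rceil$. Split $\{1,\dots,2qd\}$ into a left and a right **half**. Split each half into $q$ consecutive **blocks** of size $d$, numbered $0,\dots,q-1$. Indices above $n$ are unoccupied and ignored.

**Definition 4.1.** An agent's **predecessor** is its largest smaller teammate in its own half. An agent with a predecessor is a **follower**, and any other agent is a **leader**. Two leaders of one coalition lie in opposite halves and are called **partners**. A pair $x,y$ in opposite halves has **color** $(x+y)\bmod qd$.

Followers find their predecessors by binary search. Let $\lambda=\lceil\log d\rceil$ and $w_s=\lceil d/2^s\rceil$. Bisect the blocks repeatedly, so that the intervals at depth $s$ have size at most $w_s$. Before **search step** $s\in\{1,\dots,\lambda\}$, the depth-$(s-1)$ interval containing each predecessor is known. In that step, each follower tests the agents smaller than itself in the upper half of this interval. The test is positive exactly when the predecessor lies there.

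> **Algorithm 1: Overlapped Scan and Search**
>
> **Input:** $n$, $d$ and the oracle. **Output:** a coalition structure.
>
> 1. For $k=0,\dots,q-1$, use one round in which each agent in block $P$ tests the agents smaller than itself in block $(k-P)\bmod q$ of its own half.
> 2. Carry out search steps 1 and 2, if they exist, using three rounds for each.
> 3. For $s=3,\dots,q+4$, use one round as follows. If $s\le\lambda$, the followers carry out step $s$ and $c_s=d-2w_{s-1}$. Otherwise $c_s=d$. Take the next $c_s$ unused colors, or all that remain. Each leader tests the opposite leaders to which it has one of these colors.
> 4. In one round, find the block of each leader's partner.
> 5. For all left blocks $P$ and right blocks $Q$ in parallel, apply Lemma 3.4 to the complete bipartite graph between the leaders in $P$ with a partner in $Q$ and the leaders in $Q$ with a partner in $P$.
> 6. Return the connected components of the predecessor and partner links.

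The edges needed by the followers thin out geometrically, so their whole search delays the scan by only a constant number of rounds. What remains after the scan is a matching, which is searched from both ends.

**Theorem 4.1.** *If $d\le n/(2\log n)$, Algorithm 1 solves Multiple-bit CSL with degree-$d$ graphical games in $n/d+\frac12\log d+O(1)$ rounds.*

*Proof.* We prove that, within the degree bound, (i) all predecessors are found and (ii) all partners are found. These links connect each coalition, so correctness follows.

For (i), each round of Line 1 pairs every block with one block, possibly itself, and so has degree at most $d$. Afterwards we know which blocks of an agent's half contain a smaller teammate. This identifies the leaders and the block of every predecessor.

In step $s$, a follower tests at most $w_s$ agents. An agent is tested only by followers whose predecessors lie in its own depth-$(s-1)$ interval. Distinct followers have distinct predecessors, so there are at most $w_{s-1}$ of them. Step $s$ therefore has degree at most $2w_{s-1}$.

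By Vizing's theorem [10], a graph of maximum degree $\Delta$ is a union of $\Delta+1$ matchings. So each of steps 1 and 2 splits into three graphs of degree at most $d$, and we take the OR of the three answers. If step $s\ge3$ exists, then $d\ge5$ and $2w_{s-1}\le2\lceil d/4\rceil\le d$, so $c_s\ge0$. Each color is a matching, so each round of Line 3 has degree at most $d$. All steps are completed because $\lambda\le q$.

For (ii), we have $w_{s-1}\le2d/2^{s-1}$ for $s\le\lambda$. Hence
$$\sum_{s=3}^{q+4}c_s\ge(q+2)d-\sum_{s\ge3}\frac{4d}{2^{s-1}}=qd,$$
and every color is used. A leader without a partner never deviates in Line 3. A leader with a partner deviates exactly once, in the same round as its partner.

The colors of that round confine the partner to a cyclic interval of at most $d$ positions, which meets at most two blocks. In Line 4, we keep only the edges that were probed in a round in which both ends deviated. This graph has degree at most $d$ and contains all partner links. Each leader with a partner tests its neighbors in one of its two possible blocks. The graphs in Line 5 are then vertex-disjoint candidate graphs with at most $d$ vertices on each side. Lemma 3.4 proves (ii).

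For the complexity, Lines 1 to 5 use at most $q+6+(q+2)+1+\frac12\log(2d)+O(1)$ rounds, and $2q\le n/d+2$. ∎

## 5 Multiple-bit CSL with High-degree Graphical Games

Now assume that $d>n/(2\log n)$ and that $n$ is large. Set
$$L=\lceil\log n\rceil,\qquad h=\lceil3\log L\rceil,\qquad b=\lceil n/2^h\rceil,\qquad r=\lfloor d/b\rfloor-h-1.$$
Then $d/b\ge L^2/4$, so $rb\ge d(1-O(h/L^2))$. Since $2^hb\le n+2^h$ and $n/d\le2L$,
$$2^h/r\le n/d+O(1).\tag{3}$$
Split $N$ into $2^h$ consecutive blocks of at most $b$ agents. These are the **level-0 groups**. For $1\le k\le h$, join consecutive level-$(k-1)$ groups in pairs to form the **level-$k$ groups**.

**Definition 5.1.** A **$k$-leader** is an agent with no smaller teammate in its level-$k$ group. For $k\ge1$, a **level-$k$ link** is a pair of teammates $x<y$ that are $(k-1)$-leaders in the two halves of one level-$k$ group. We call $x$ the **parent** and $y$ the **child**.

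The level-$k$ links form a matching. The $k$-leaders are the $(k-1)$-leaders that are not level-$k$ children.

The scan at level $k$ lasts $p_k=\lceil2^{k-1}/r\rceil$ rounds. Number the blocks in each half of a level-$k$ group from 0. Blocks $P$ and $Q$ in opposite halves are **paired at time $t$** if $(P+Q)\bmod2^{k-1}\in[(t-1)r,tr)$. Every such pair is paired at exactly one time $t\in\{1,\dots,p_k\}$, and a block is paired with at most $r$ blocks at a time.

A level-$k$ parent will send $\beta_k$ bits and its child $L-\beta_k$ bits, where
$$\beta_k=\min\{p_{k+1},L\}\quad(1\le k<h),\qquad\beta_h=\lceil L/2\rceil.$$

**Definition 5.2.** For $z\in\{0,1\}^p$ with $p<2^h$, the **checksum** $\chi(z)\in\{0,1\}^h$ is the bitwise XOR of the binary expansions of all $t\in\{1,\dots,p\}$ with $z_t=1$.

If $z'$ differs from $z$ in at most one position, then $\chi(z)\oplus\chi(z')$ is that position, or 0 if $z'=z$.

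> **Algorithm 2: Superimposed Scan and Search**
>
> **Input:** $n$, $d$ and the oracle. **Output:** a coalition structure.
>
> 1. Each agent tests the smaller agents of its block, which identifies the 0-leaders. During the next $L$ rounds, in the background, every other agent sends the index of its teammate among the 0-leaders of its block.
> 2. For $k=1,\dots,h$, perform Lines 3 to 6 (*phase $k$*).
> 3. **Scan.** For $t=1,\dots,p_k$, use one round in which each $(k-1)$-leader $x$ has the following sets. The set $B_x$ consists of the $(k-1)$-leaders in blocks paired with the block of $x$ at time $t$. If $x$ is a level-$(k-1)$ parent and $t\le\beta_{k-1}$, then $A_x$ consists of its neighbors in $F_{k-1}$ along edges whose left label has $t$-th bit 1. Otherwise $A_x=\varnothing$.
> 4. **Check.** In $h$ rounds, each level-$(k-1)$ parent sends the checksum of the left label of its link, padded with zeros to length $p_k$.
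> 5. **Locate.** In $h$ rounds, each end of a level-$k$ link sends the block number of the other end.
> 6. Let $F_k$ join a level-$k$ parent and a level-$k$ child whenever each named the other's block. Choose a $(\beta_k,L-\beta_k)$-filter for $F_k$ by Lemma 3.3, with parents on the left. The children start sending their strings in the background.
> 7. The level-$h$ parents send their strings. Wait until all background transmissions end.
> 8. For $k=1,\dots,h$, apply Lemma 3.2 to the surviving edges of $F_k$.
> 9. Return the connected components of the links found in Lines 1 and 8.

A child discovered at time $\tau$ starts its search $\tau$ rounds late. The scan lengths double, so the next scan also lasts about $\tau$ rounds. During that scan, the parent supplies the bits that the child lacks. Only the last level has no following scan, and there the two ends share the work equally.

**Theorem 5.1.** *If $n/(2\log n)<d\le n-1$ and $n$ is sufficiently large, Algorithm 2 solves Multiple-bit CSL with degree-$d$ graphical games in $\Phi(n,d)+O((\log\log n)^2)$ rounds.*

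*Proof.* We prove three claims: (i) phase $k$ recovers the strings of the level-$(k-1)$ parents and builds a candidate graph $F_k$ containing all level-$k$ links; (ii) every round is one balance game of degree at most $d$; (iii) the output is $\mathcal S^*$.

For (i), use induction on $k$, noting that there are no level-0 parents. Let $x$ be a $(k-1)$-leader in coalition $S$. If $x$ is a level-$(k-1)$ parent, let $z\in\{0,1\}^{p_k}$ be the padded left label of its link. Otherwise let $z=0$.

The sets $A_x$ and $B_x$ are disjoint, because the first lies inside the level-$(k-1)$ group of $x$ and the second lies outside it. At time $t$, we have $|S\cap A_x|=z_t$. Also, $|S\cap B_x|=1$ if $x$ has a level-$k$ link whose two blocks are paired at time $t$, and $|S\cap B_x|=0$ otherwise. By Lemma 3.1, the observed string $z'$ equals $z$ if $x$ has no level-$k$ link. If it has one, $z'$ differs from $z$ exactly at the time of that link.

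After Line 4, we know $\chi(z)$ for every $(k-1)$-leader, since it is 0 for those that are not parents. The value $\chi(z)\oplus\chi(z')$ tells whether $x$ has a level-$k$ link and, if so, its time. It therefore also gives $z$.

For Line 5, join two ends of level-$k$ links if their links have the same time and their blocks are paired at that time. This is a candidate graph of degree at most $rb$, so the block numbers can be sent over it. The graph $F_k$ then contains all level-$k$ links. The neighbors of any of its vertices are $(k-1)$-leaders in a single block. So $F_k$ is a candidate graph of degree at most $b$.

For (ii), an agent sends in the background only after it has ceased to be a leader. From then on it is assigned no other sets before Line 8. Thus each agent has one pair $(A_x,B_x)$ in each round. The edges inside blocks and the graphs $F_1,\dots,F_h$ together have degree at most $(h+1)b$. Scanning or locating adds at most $rb$, and $(h+1+r)b\le d$.

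For (iii), all strings of all filters are known after Line 7. By Lemmas 3.3 and 3.2, Line 8 finds every link. Every agent other than the smallest of its coalition is now linked to a smaller teammate, so the components are the coalitions.

It remains to count rounds. Phase $k$ ends at time
$$\tau_k=1+\sum_{i=1}^k(p_i+2h)\le2^k/r+O(h^2).$$
Let $k<h$. If $\beta_k=L$, the level-$k$ children have nothing to send. Otherwise $\beta_k=p_{k+1}\ge2^k/r$, and they finish by time
$$\tau_k+L-\beta_k\le L+O(h^2).$$
The transmissions of Line 1 finish by time $L+1$. By (3), both ends of the level-$h$ links finish by time
$$\tau_h+\lceil L/2\rceil\le n/d+L/2+O(h^2).$$
Line 8 takes $O(h\log L)=O(h^2)$ rounds. The total is $\max\{L,\ n/d+L/2\}+O(h^2)$. Since $h=O(\log\log n)$ and $L=\log d+O(\log\log n)$, the theorem follows. ∎

## 6 Conclusion and Future Work

We determined the round complexity of Multiple-bit CSL with degree-$d$ graphical games up to an additive $O((\log\log n)^2)$ for every degree, and up to an additive constant for $d\le n/(2\log n)$. Three questions remain. The first is to determine the lower-order term when $d>n/(2\log n)$. The second is to construct the filters of Section 3 deterministically in polynomial time. The third is to determine what can be learned, and how quickly, when the graph is a fixed social network that the platform cannot choose.
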